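# Doubly exponential growth of accelerations in funnel-controlled vehicle platoons with engine lag

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the funnel controller of Berger and Besselink, with a constant funnel boundary, for platoons in the standard third-order model with engine lag. The lags are bounded away from zero and lie below an explicit threshold. We prove that all distances stay in the prescribed corridor and that the acceleration of vehicle $i$ is at most $(CK)^{2^{i-1}}$, where $K$ measures the leader's maneuver. This bound is sharp. For every choice of gains and all large $K$, vehicles that join a periodic leader one after another, at suitable times and velocities, reach accelerations of at least $(cK)^{2^{i-1}}$. Without lag, the growth is at most quadratic in $i$. For a platoon that starts in equilibrium at high speed, we give explicit conditions under which every vehicle nearly doubles one short acceleration of the leader.

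**Index Terms:** vehicle platoons, funnel control, engine lag, string stability, Fermi acceleration.

## I. Introduction

Automated vehicles can drive at short distances only if their controllers come with guarantees, and these should not deteriorate as the platoon grows. Berger and Besselink [1] proposed a decentralized controller, based on funnel control [2], that keeps every inter-vehicle distance in a prescribed corridor. Under an assumption on the masses, their main theorem also bounds velocities and inputs independently of the vehicle index. In their model the commanded force acts instantaneously. A real drive line responds with a lag, which is usually modelled by a first-order system [3], [4]. We ask how far the guarantees on safety and inputs extend to that model.

For linear controllers the effect of a lag is well understood. Without communication, the usual constant headway law is string stable only if the headway is at least twice the lag [5]. Even in the unstable case, a chain of linear systems with uniformly bounded gains amplifies signals at most exponentially.

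Less is known for nonlinear controllers. A single funnel control loop tolerates unmodelled dynamics that are small in the gap metric, relative to the size of the data [6]. Trakas, Bechlioulis and Berger [7] recently treated platoons with input constraints, again without lag. Theodosis, Samii and Bekiaris-Liberis [8] compensate the lag in a different nonlinear controller by using the predecessor's acceleration. They leave a proof of robustness to an uncompensated lag open.

We consider the controller of [1] with a constant funnel boundary and arbitrary gains. Masses and lags lie in compact subsets of $(0,\infty)$, and the lags are below an explicit threshold. We prove three results.

- Safety survives if the leader has bounded velocity, acceleration and variation of acceleration per unit time. Accelerations then grow at most doubly exponentially along the platoon, and inputs at most triply exponentially (Theorem 3.3).
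- Both rates are attained behind a sufficiently vigorous periodic leader, when the vehicles join successively at suitable times and velocities (Theorem 3.5). We know of no earlier proof of superexponential amplification for a platoon controller.
- Suppose that all vehicles start in equilibrium, at a cruising speed that brings the error close to the funnel boundary. Then one abrupt acceleration of the leader, above an explicit level, causes accelerations of order at least $2^i$ (Theorem 3.7).

The lag turns each funnel error into a particle that bounces almost elastically between the funnel boundaries, while the predecessor shakes these boundaries. Two classical effects then appear. One is the doubling of speed in a chain of collisions [9], known as the Galilean cannon. The other is the acceleration of a particle by an oscillating wall, studied by Fermi and Ulam [10], for which unbounded orbits under nonsmooth wall motion were found in [11]. Here the walls are soft, the particles are damped, and each accelerated particle must drive the next one. Our main step shows that a square wave of amplitude $A$ can generate a square wave of the same kind with amplitude of order $A^2$.

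### A. Nomenclature

We write $\|f\|_\infty$ for the essential supremum of $|f|$ over its domain, and $|J|$ for the length of an interval $J$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on the design parameters and on the bounds in Assumptions 3.1 and 3.2. They never depend on the leader, the vehicle index or the platoon length.

### B. Vehicle dynamics

Vehicle $i=1,\dots,N$ has mass $m_i$, lag $\tau_i$, input $u_i$ and a measurable disturbance $d_i$. It obeys
$$
\dot x_i=v_i,\qquad \dot v_i=a_i,\qquad m_i(\tau_i\dot a_i+a_i)=u_i+d_i(t),\qquad t\ge T_i. \tag{1}
$$
For $\tau_i=0$ this is the model of [1] with vanishing resistance forces. The leader has a trajectory $x_0\in C^3([0,\infty),\mathbb R)$, with $v_0=\dot x_0$ and $a_0=\ddot x_0$.

The vehicles join at the times $0=T_0\le T_1\le T_2\le\dots$. The arrival of new vehicles is provided for in [1, Rem. 3.5], and $T_i=0$ for all $i$ gives the usual initial value problem. No vehicle depends on those behind it, so $N=\infty$ is allowed.

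### C. Objective

Given $0<d_{\min}<d_{\max}$, we want to know whether $d_{\min}<x_{i-1}-x_i<d_{\max}$ still holds, and how $\|a_i\|_\infty$ and $\|u_i\|_\infty$ depend on $i$. We measure the motion of vehicle $i\ge0$ by
$$
K_i:=1+\|v_i\|_\infty+\|a_i\|_\infty+\sup_{t\ge T_i}\int_t^{t+1}|\dot a_i| .
$$

### D. Organization of the paper

Section II recalls the controller and derives its error dynamics. Section III contains the three theorems and their proofs. Section IV evaluates the last theorem for the parameters used in [1], and Section V concludes.

## II. The controller and its error dynamics

Let $M=d_{\max}-d_{\min}$ and $g(s)=\frac1{M-s}-\frac1s$ for $s\in(0,M)$. With constants $k_1,k_2,\lambda,\psi>0$, the controller of [1] reads
$$
\boxed{\begin{aligned}
s_i&=x_{i-1}-x_i-d_{\min},\qquad r_i=v_{i-1}-v_i,\qquad y_i=r_i+g(s_i),\\
u_i&=k_1r_i+k_2(s_i-\lambda v_i)+\frac{y_i}{\psi-|y_i|}.
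\end{aligned}} \tag{2}
$$
In the notation of [1], $s_i=-\xi_i$ and $y_i=-w_i$. The set $S=\{s\in(0,M): |g(s)|\le\psi\}$ is a compact interval, and
$$
G:=\max_S g'=\psi^2+\frac{4+2\sqrt{4+M^2\psi^2}}{M^2}.
$$

Fix $i$, drop the index from $s_i,r_i,y_i$, and put $p=\dot y$. Then $\dot s=y-g(s)$ and
$$
p=a_{i-1}-a_i+g'(s)r,\qquad \dot a_i=\varphi(y)-\frac{a_i}{\tau_i}+\ell, \tag{3}
$$
where
$$
\varphi(y)=\frac{y}{m_i\tau_i(\psi-|y|)},\qquad \ell=\frac{k_1r+k_2(s-\lambda v_i)+d_i}{m_i\tau_i}.
$$
Differentiating $p$ gives
$$
\dot p=-\gamma p-\varphi(y)+q,\qquad q=\dot a_{i-1}+h, \tag{4}
$$
with $\gamma=1/\tau_i-g'(s)$ and $h=a_{i-1}/\tau_i+\gamma g'(s)r+g''(s)r^2-\ell$.

Thus $y$ moves like a forced particle in the potential
$$
U(y)=\int_0^y\varphi=\nu\Big(\ln\frac{\psi}{\psi-|y|}-\frac{|y|}{\psi}\Big),\qquad \nu=\frac{\psi}{m_i\tau_i}.
$$
Direct calculation, and convexity of $U$, give
$$
0\le U\le y\varphi,\qquad \psi|\varphi|\le y\varphi+\nu,\qquad e^{U/\nu}\le\frac{\psi}{\psi-|y|}\le e^{1+U/\nu}. \tag{5}
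$$
We measure the energy by $R=\sqrt{p^2+2U(y)}$. By (4), almost everywhere,
$$
R\dot R=-\gamma p^2+pq,\qquad \tfrac{d}{dt}(yp)=p^2-y\varphi(y)-\gamma yp+yq. \tag{6}
$$

## III. Main results

**Assumption 3.1.** For all $i$ we have $0<\underline m\le m_i\le\bar m$, $0<\underline\tau\le\tau_i\le\bar\tau$ and $\|d_i\|_\infty\le\bar d$. Moreover, $\bar\tau G<1$.

**Assumption 3.2.** We have $K_0<\infty$. There are $\delta>0$ and $\bar a\ge0$ such that $s_i(T_i)\in S$, $|y_i(T_i)|\le\psi-\delta$ and $|a_i(T_i)|\le\bar a$ for all $i\ge1$.

The lags may be as small as we like, provided they have a common positive lower bound. Solutions are locally absolutely continuous and satisfy (1), (2) almost everywhere.

### A. Safety and upper bounds

**Theorem 3.3.** *Under Assumptions 3.1 and 3.2, the closed loop (1), (2) has a unique maximal solution. For all $i\ge1$:*

1. *the solution of vehicle $i$ exists on $[T_i,\infty)$;*
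2. *$s_i(t)\in S$ and $|r_i(t)|\le2\psi$ for all $t\ge T_i$, so the distances stay in a fixed compact subinterval of $(d_{\min},d_{\max})$;*
3. *$\|a_i\|_\infty\le(CK_0)^{2^{i-1}}$ and $\|u_i\|_\infty\le\exp\big((CK_0)^{2^i}\big)$.*

*Proof.* We use induction on $i$. Suppose that vehicle $i-1$ has a global solution with $K_{i-1}<\infty$.

*Step 1: We bound the coefficients in (4).* The closed loop is locally Lipschitz in the state where $0<s<M$ and $|y|<\psi$, so it has a unique maximal solution. At the end points of $S$, the derivative $\dot s=y-g(s)$ points inward. Hence $s\in S$ and $|r|\le2\psi$. With $\gamma_0=1/\bar\tau-G>0$ and $\gamma_1=1/\underline\tau$, it follows that
$$
\gamma_0\le\gamma\le\gamma_1,\qquad |\ell|+|h|\le C(1+|v_{i-1}|+|a_{i-1}|). \tag{7}
$$

*Step 2: We show that $R\le CK_{i-1}$.* Let $\mu=\gamma_0/2$ and
$$
W=\tfrac12R^2+\mu yp+\mu^2\psi^2+1 .
$$
Then $\frac14R^2+1\le W\le R^2+C$. By (5)–(7),
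$$
\dot W\le-\mu(p^2+U)+C(1+|q|)\sqrt W,
$$
and therefore
$$
\tfrac d{dt}\sqrt W\le-\tfrac\mu4\sqrt W+C(1+|q|).
$$
The integral of $|q|$ over any interval of length at most one is at most $CK_{i-1}$. Also $\sqrt{W(T_i)}\le CK_{i-1}$, by (3) and Assumption 3.2. Variation of constants gives $R\le CK_{i-1}$.

By (5), $y$ stays away from $\pm\psi$, and by (3), $a_i$ is bounded. So the solution is global, and
$$
\|a_i\|_\infty\le CK_{i-1},\qquad \|u_i\|_\infty\le\exp(CK_{i-1}^2). \tag{8}
$$

*Step 3: We show that $K_i\le CK_{i-1}^2$.* Let $|J|\le1$ and $R\le\rho$ on $J$. Integrating the second identity in (6) and using (5), we find
$$
\int_J|\varphi(y)|\le C\Big(1+\rho+|J|\rho^2+\int_J|q|\Big). \tag{9}
$$
Together with (3), (7) and Step 2, this gives $K_i\le CK_{i-1}^2$. Take one constant $C\ge1$ that serves here and in (8). Then $CK_i\le(CK_0)^{2^i}$, and (8) yields assertion 3. ∎

**Remark 3.4.** Without lag, the bounds are polynomial. If all $\tau_i=0$, then $s\in S$ and $|r|\le 2\psi$ as before. Thus $a_i$ differs from $y/(m_i(\psi-|y|))$ by at most $CK_0i$. By the first identity in (3), $|y|$ decreases whenever
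$$
\frac{|y|}{m_i(\psi-|y|)}>\|a_{i-1}\|_\infty+CK_0i .
$$
Hence $\|a_i\|_\infty\le\|a_{i-1}\|_\infty+CK_0i$, and $\|a_i\|_\infty+\|u_i\|_\infty\le CK_0i^2$.

This estimate does not use the mass condition [1, Ass. 3.3], so the growth found below is due to the lag. That condition requires $m_{i-1}\le(1+\hat p)m_i$ and $m_i\le\hat q\,m_{i-1}$ from some index on, with $(1+\hat p)\hat q<1$. No two positive masses satisfy this, so it amounts to a bound on the platoon length.

### B. Sharpness

**Theorem 3.5.** *Let an infinite sequence of masses, lags and disturbances satisfy Assumption 3.1, and let $V\ge0$. There are $c,K_*>0$ with the following property. For every $K\ge K_*$ there exist*

- *a periodic leader velocity with values in $[V,V+3\psi]$ and $K_0\le K$, and*
- *joining times $T_i$ and initial values with $\sup_i|v_i(T_i)|<\infty$ and*

$$
s_i(T_i)=M/2,\qquad a_i(T_i)=0,\qquad |r_i(T_i)|\le\psi/10, \tag{10}
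$$

*such that for all $i\ge1$*
$$
\limsup_{t\to\infty}|a_i(t)|\ge(cK)^{2^{i-1}},\qquad \limsup_{t\to\infty}|u_i(t)|\ge\exp\big((cK)^{2^i}\big).
$$

Each vehicle thus joins in the middle of the corridor, without acceleration, and at nearly the velocity of its predecessor. Since $g(M/2)=0$, Assumption 3.2 holds.

*Proof.* Put $\theta=1/100$. We say that vehicle $j$ *oscillates with amplitude $A$* if $\|v_j\|_\infty\le A$ and there are times $T_j\le\alpha_0<\beta_0<\alpha_1<\beta_1<\dots$ as follows. The *plateaus* $F_k=[\alpha_k,\beta_k]$ and the *switching intervals* $I_k=[\beta_k,\alpha_{k+1}]$ satisfy, for all $k\ge0$,

- (W1) $\big||F_k|-2\psi/A\big|\le2\theta\psi/A$ and $|I_k|\le A^{-3}$;
- (W2) $|a_j-(-1)^kA|\le\theta A$ on $F_k$;
- (W3) $\int_{F_k}|\dot a_j|\le\theta A$ and $\int_{I_k}|\dot a_j|\le3A$.

In particular, $|a_j|\le5A$ on $[\alpha_0,\infty)$.

Let $c_0=\min\{1/2,\ \theta/(18\gamma_1\psi)\}$. Steps 1–5 prove the following claim.

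> There is $A_*\ge1/c_0$, independent of $i$, such that if vehicle $i-1$ oscillates with amplitude $A\ge A_*$, then vehicle $i$ can join as in (10) and oscillate with amplitude $B:=c_0A^2$.

In these steps $A$ is large. The symbols $O$ and $o$ refer to $A\to\infty$, uniformly in $i$, $k$ and the initial values.

*Step 1: We choose the joining time.* Since $x_0-x_{i-1}$ is bounded, there are arbitrarily late times with $|v_{i-1}-v_0|\le\psi$. Discard an even number of plateaus so that such a time lies in $[\alpha_0,\alpha_2]$. Put $T_i=\beta_0-\psi/A\in F_0$.

Consider the solutions with initial values (10), parametrized by
$$
y^0=y(T_i)=r(T_i)\in[-\psi/10,\psi/10].
$$
They are global by Theorem 3.3 and depend continuously on $(t,y^0)$. Since $\alpha_2-\alpha_0\le5\psi/A$, they satisfy $|v_i(T_i)|\le\|v_0\|_\infty+27\psi$.

*Step 2: We estimate the energy on one plateau and the next switching interval.* By (7), $h=O(A)$. Hence
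$$
\int_{F_k}|q|\le\theta A+O(1),\qquad \int_{I_k}|q|\le3A+O(1).
$$
By (6), $-\gamma_1R-|q|\le\dot R\le|q|$.

Let $t'\in F_k$ and $R(t')\le2B$. Then $R\le3B$ on $[t',\alpha_{k+1}]$. The choice of $c_0$ gives $3B\gamma_1|F_k|\le\theta A/2$, so
$$
|R-R(t')|\le2\theta A\ \text{ on }[t',\beta_k],\qquad |R-R(\beta_k)|\le4A\ \text{ on }I_k. \tag{11}
$$

Put $b=\psi-A^{-10}$, and call $\{|y|\ge b\}$ the *boundary layer*. There $|\varphi|\ge cA^{10}$, whereas (9) gives $\int_{t'}^{\alpha_{k+1}}|\varphi(y)|=O(A^3)$. Therefore
$$
\text{the time spent in the boundary layer during }[t',\alpha_{k+1}]\text{ is }O(A^{-7}). \tag{12}
$$
Moreover $U(b)=O(\ln A)$, which gives
$$
0\le R-|p|\le\sqrt{2U(b)}=o(A)\qquad\text{whenever }|y|\le b. \tag{13}
$$

*Step 3: We introduce a phase.* If $R\ge A/2$ and $|y|\le b$, then $p\neq0$ by (13). So, as long as $R\ge A/2$, the error crosses $[-b,b]$ monotonically and in alternating directions. On the states with $R\geq A/2$ define
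$$
\Omega=\begin{cases}b+y\operatorname{sgn}p,&|y|\le b,\\ 0,&|y|\ge b,\end{cases}\qquad\text{with values in }\mathbb R/2b\mathbb Z .
$$
This function is continuous. It is the distance travelled since the error last left the boundary layer.

Let $t'\in F_k$, and let $Y$ be an interval of parameters on which $3A/4\le R(t')\le2B$. By (11), $\Omega$ is defined on $[t',\beta_k]\times Y$, so it has a continuous real lift $\omega$ there. The lift grows at rate $|p|$ outside the boundary layer and is constant inside it. By (W1) and (11)–(13),
$$
\big|\omega(\beta_k)-\omega(t')-R(t')(\beta_k-t')\big|\le(2\theta A+o(A))|F_k|+O(BA^{-7})\le5\theta\psi. \tag{14}
$$

*Step 4: We select a solution whose energy $R$ rises to about $B$ and stays there.* We construct nested compact parameter intervals $Y_0\supseteq Y_1\supseteq\dots$ and numbers $B_k\in[A,B+A]$ such that

- (a) $|R(\beta_k)-B_k|\le10\theta A$ on $Y_k$;
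- (b) a continuous lift of $\Omega(\beta_k)$ maps $Y_k$ onto $[-\theta\psi,\theta\psi]$.

Condition (b) says that, when the predecessor switches, some solutions are about to bounce and others have just bounced. We repeatedly use an elementary fact: if the image of a compact interval under a continuous real function contains a compact interval $J$, then some compact subinterval is mapped exactly onto $J$.

At time $T_i$, (3) and (W2) give $p>0$ and $|R-A|\le2\theta A$. We may take $\omega(T_i)=b+y^0$. Then (14) yields
$$
|\omega(\beta_0)-(b+\psi+y^0)|\le7\theta\psi .
$$
The range of $\omega(\beta_0)$ therefore contains $[2b-\theta\psi,2b+\theta\psi]$. This provides $Y_0$ with (b), and (a) holds with $B_0=A$ by (11).

Now let $Y_k$ and $B_k$ be given. On $Y_k$ we have $|y(\beta_k)|\ge b-\theta\psi$, so $y(\beta_k)$ has constant sign. During $I_k$, the error $y$ changes by at most $3BA^{-3}=o(1)$.

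Take two parameters with $\Omega(\beta_k)=\theta\psi$ and $\Omega(\beta_k)=-\theta\psi$. Both have $|y(\beta_k)|=b-\theta\psi$, and their values $p(\beta_k)$ have opposite signs. For both, $\varphi(y)=O(1)$ on $I_k$. Hence (4) gives
$$
p(\alpha_{k+1})-p(\beta_k)=a_{i-1}(\alpha_{k+1})-a_{i-1}(\beta_k)+o(1).
$$
By (a), (W2) and (13), $R(\alpha_{k+1})$ lies within $0.13A$ of $B_k+2A$ for one of these parameters, and within $0.13A$ of $|B_k-2A|$ for the other.

Put $Z=\min\{B_k+A,B\}$. Since $A\le B_k\le B+A$, we have
$$
|B_k-2A|+0.13A\le Z-0.7A,\qquad Z+0.7A\le B_k+2A-0.13A .
$$
Thus $R(\alpha_{k+1})$ maps some compact interval $Y'\subseteq Y_k$ onto $[Z-0.7A,Z+0.7A]$.

On $Y'$, Step 3 applies to the plateau $F=F_{k+1}$. Since $|y(\alpha_{k+1})|\ge b-2\theta\psi$, we can choose the lift with $|\omega(\alpha_{k+1})|\le2\theta\psi$. By (14) and (W1),
$$
\Big|\frac{\omega(\beta_{k+1})}{|F|}-R(\alpha_{k+1})\Big|\le\frac{7\theta\psi}{|F|}\le4\theta A. \tag{15}
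$$
The numbers $2bn/|F|$, $n\in\mathbb Z$, are at most $1.02A$ apart. Choose $n$ so that $B_{k+1}:=2bn/|F|$ satisfies $|B_{k+1}-Z|\le0.51A$. Then $B_{k+1}\in[A,B+A]$.

By (15), the range of $\omega(\beta_{k+1})/|F|$ contains $[Z-0.66A,Z+0.66A]$. So $\omega(\beta_{k+1})$ maps some compact interval $Y_{k+1}\subseteq Y'$ onto $[2bn-\theta\psi,2bn+\theta\psi]$, which is (b). On $Y_{k+1}$, (15) gives $|R(\alpha_{k+1})-B_{k+1}|\le5\theta A$, and (a) follows from (11).

Finally,
$$
\min\{B_k+0.49A,\ B-0.51A\}\le B_{k+1}\le B+0.51A .
$$
Hence $|B_k-B|\le0.51A$ for all large $k$. Fix $y^0\in\bigcap_kY_k$. By (a) and (11), this solution satisfies $|R-B|\le5A$ for all large $t$.

*Step 5: We show that this solution oscillates with amplitude $B$.* As new plateaus, take the late crossings of $[-b,b]$, starting with one on which $p<0$. The new switching intervals are the stays in the boundary layer.

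On a crossing, $|p|=B(1+o(1))$ by (13), so it lasts $(2\psi/B)(1+o(1))$. By (12), a stay lasts $O(A^{-7})$, which is less than $B^{-3}$. This proves (W1). Property (W2) follows from $a_i=-p+O(A)$.

For (W3), note that $\dot a_i=\varphi(y)+O(B)$ by (3). On a crossing,
$$
\int|\varphi(y)|\,dt\le\frac{2U(b)}{\min|p|}=o(1),
$$
so $\int|\dot a_i|=O(1)$ there. During a stay, $\varphi(y)$ has constant sign. Hence $\int|\dot a_i|$ exceeds the modulus of the net change of $a_i$ only by $o(1)$, and it equals $2B(1+o(1))$. Also $\|v_i\|_\infty\le A+2\psi\le B$. This proves the claim.

Every stay contains a zero of $p$, at which $U=R^2/2$. By (2) and (5), $|u_i|\ge\exp(cB^2)$ at that time.

*Step 6: We choose the leader.* Let $A_0\ge\max\{A_*,V+3\psi\}$. Let $a_0$ be a smooth function that equals $(-1)^kA_0$ on plateaus of length $2\psi/A_0$ and is monotone on switching intervals of length $A_0^{-3}$. Choose it so that it changes sign under a shift by half a period. Then $v_0$ is periodic, and we may take it to have values in $[V,V+3\psi]$.

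The leader oscillates with amplitude $A_0$, and $K_0\le C_1A_0^2$ for a constant $C_1$. For large $K$ we can take $A_0=\sqrt{K/C_1}$. By the claim, the vehicles can join so that vehicle $i$ oscillates with amplitude
$$
A_i=c_0^{-1}(c_0A_0)^{2^i}=c_0^{-1}\big(c_0^2K/C_1\big)^{2^{i-1}}.
$$
The two lower bounds follow from (W2) and Step 5, after decreasing $c$. ∎

**Remark 3.6.** Berger and Besselink ask when their controller is feasible under input constraints. Fix a large $K$ and bounds in Assumption 3.2 that admit (10). Consider the largest $N$ for which $|u_i|\le\bar u$ holds for all $i\le N$, all leaders with $K_0\le K$ and all admissible joining data. By Theorems 3.3 and 3.5, it equals
$$
\log_2\ln\ln\bar u+O(1)\qquad\text{as }\bar u\to\infty .
$$
Without lag it is at least of order $\sqrt{\bar u}$, by Remark 3.4.

### C. A platoon that starts in equilibrium

The construction above uses a vigorous leader and finely chosen initial values. Exponential growth already arises from equilibrium, after one explicit maneuver.

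Let $d_i=0$ and $V>M/\lambda$. By monotonicity, there is a unique $s_*$ in the interior of $S$ with
$$
k_2(\lambda V-s_*)=\frac{g(s_*)}{\psi-|g(s_*)|}.
$$
It determines the equilibrium distance at speed $V$, and $g(s_*)>0$. The distance $\zeta=\psi-g(s_*)$ of the error from the funnel boundary satisfies
$$
\frac\psi\zeta=1+k_2(\lambda V-s_*),\qquad\text{hence}\qquad \zeta<\frac{\psi}{k_2(\lambda V-M)}. \tag{16}
$$

**Theorem 3.7.** *Let Assumption 3.1 hold with $d_i=0$. Let $V>M/\lambda$ and $A>0$ satisfy*
$$
\underline m\,\underline\tau A^2\ge1000\,\psi, \tag{17}
$$
$$
\zeta\le\min\Big\{\frac\psi{12},\frac{\underline\tau A}{3000}\Big\},\qquad \zeta^2\Big(10k_1+5k_2\lambda+\frac{40k_2\zeta}{A}\Big)\le\psi. \tag{18}
$$
*Let all followers start at time $0$ with $s_i=s_*$, $v_i=V$ and $a_i=0$. Let the leader satisfy $K_0<\infty$, $v_0(0)=V$, $0\le a_0\le A$ on $[0,\zeta/(2A)]$ and $a_0=A$ on $[\zeta/(2A),4\zeta/A]$. Then, for all $i\ge1$,*
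$$
\max_{[0,4\zeta/A]}a_i\ge0.94\cdot2^iA,\qquad \max_{[0,4\zeta/A]}u_i\ge\exp(100\cdot4^i).
$$

By (16), condition (18) holds for all sufficiently large $V$, and also for all sufficiently large $k_2$. So a large gain $k_2$, as used in [1], does not remove the effect.

*Proof.* We may assume that $N$ is finite.

*Step 1: We rescale the system.* Measure time in units of $\zeta/A$, and let a prime denote the derivative in the new time. Put
$$
X_i=\frac{v_i-V}{\zeta},\qquad z_i=\frac{\psi-y_i}{\zeta}>0,\qquad \varepsilon_i=\frac{\psi}{m_i\tau_iA^2}\le10^{-3}.
$$
Then $X_i'=a_i/A$ and $z_i(0)=1$. Let $T\in(0,4]$ be maximal such that $|X_j|\le5$ on $[0,T]$ for $j=0,\dots,N$. We work on $[0,T]$.

By (3), (18) and $G<1/\underline\tau$,
$$
|z_i'-X_i'+X_{i-1}'|\le10G\zeta/A\le1/300 .
$$
Hence $z_i<12$, and so $y_i>0$. Also $|s_i-s_*|\le40\zeta^2/A$. By (2), (16) and (18),
$$
u_i=\frac\psi\zeta\Big(\frac1{z_i}-1+\eta_i\Big)\quad\text{with }|\eta_i|\le1. \tag{19}
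$$
Equation (1) becomes
$$
X_i''=\varepsilon_i\Big(\frac1{z_i}-1+\eta_i\Big)-\frac{\zeta}{\tau_iA}X_i' .
$$
Define $P_0=X_0'$ and $P_i(t)=\int_0^t\varepsilon_i/z_i$ for $i\geq1$. All $P_i$ are nonnegative. Integration shows that $X_i'-P_i\in[-0.008-\frac1{600},\frac1{600}]$. Therefore, for $i\ge1$,
$$
P_i'=\frac{\varepsilon_i}{z_i},\qquad |z_i'-P_i+P_{i-1}|\le0.015,\qquad |X_i'-P_i|\le0.01. \tag{20}
$$

*Step 2: We show that vehicles not yet reached by the wave stay near equilibrium.* Suppose that $t\le T$ and $\int_0^tP_i\le0.66$. We claim that
$$
0.2<z_j\le1.14\quad\text{and}\quad P_j\le0.02\qquad\text{on }[0,t]\text{ for all }j>i. \tag{21}
$$
Indeed, (20) gives $z_{i+1}\ge1-0.66-0.06>0.2$. Hence $P_{i+1}\le0.02$, $\int_0^tP_{i+1}\le0.08$ and $z_{i+1}\le1.14$. The argument can now be repeated with $i+1$ in place of $i$.

*Step 3: We follow the wave.* We construct times $\frac12=t_0<t_1<\dots<t_N<T$ such that, with $L_j=P_j(t_j)$,
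$$
\int_0^{t_j}P_j\le0.66,\qquad L_j\le P_j\le L_j+0.02\ \text{ on }[t_j,T], \tag{22}
$$
and, for $j\ge1$,
$$
t_j-t_{j-1}\le1.6/L_{j-1},\qquad L_j\ge2L_{j-1}-0.06. \tag{23}
$$
Step 2 and (20) show that $|X_j|<5$ on $[0,\min\{t_0,T\}]$ for all $j$. Hence $t_0<T$, and (22) holds for $j=0$ with $L_0=1$.

Suppose that $t_0,\dots,t_{i-1}$ have been found. Write $L=L_{i-1}\ge1$, $P=P_i$, $z=z_i$ and $\varepsilon=\varepsilon_i$. By (21), their values at $t_{i-1}$ satisfy $P^0\le0.02$ and $z^0\le1.14$. On $[t_{i-1},T]$ we have
$$
z'=P-L+e,\qquad -0.035\le e\le0.015 .
$$
Multiplying by $\varepsilon/z=P'>0$ and integrating gives
$$
\varepsilon\ln\frac{z^0}{z}=(P-P^0)\Big(L-\bar e-\frac{P+P^0}2\Big), \tag{24}
$$
where $\bar e(t)\in[-0.035,0.015]$ is a weighted mean of $e$. For $0.1L\le P\le1.9L$, this implies
$$
\varepsilon\ln\frac{z^0}{z}\ge(P-0.02L)\Big(0.975L-\frac P2\Big)\ge0.04L^2. \tag{25}
$$

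Let $t_i$ be the first time in $[t_{i-1},T]$ with $P\ge1.9L$ and $z=0.2$. If there is none, put $t_i=T$. Since $P$ increases, $[t_{i-1},t_i]$ splits into at most three consecutive parts.

- While $P\le0.1L$, we have $z'\le-0.86L$. This part lasts at most $1.33/L$ and contributes at most $0.133$ to $\int P$.
- While $0.1L\le P\le1.9L$, (25) gives $P'\ge(\varepsilon/1.14)e^{0.04x}$ with $x=L^2/\varepsilon\ge1000$. This part lasts at most $2.1\,xe^{-0.04x}/L\le0.001/L$ and contributes at most $0.002$. Throughout it, $z<0.2$.
- While $P\ge1.9L$, we have $z'\ge0.455P\ge0.86L$ and $z\le0.2$. This part lasts at most $0.24/L$ and contributes at most $0.44$.

Together with $\int_0^{t_{i-1}}P\le0.08$, this proves the first inequalities in (22) and (23) for $j=i$.

For the indices already treated, (23) gives $L_{j}\ge1.94L_{j-1}$. Hence $t_i-t_j\le3.31/L_j$ for $j<i$. Thus $t_i<4$, and
$$
\int_0^{t_i}P_j\le0.66+1.02\cdot3.31<4.1\qquad\text{for }j<i .
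$$
For $j\ge i$ this integral is at most $0.66$, by Step 2. By (20), $|X_j|<5$ on $[0,t_i]$ for all $j$. Therefore $t_i<T$, so $z(t_i)=0.2$ and $L_i\ge1.9L$.

At $t_i$, the second factor in (24) is at most $10^{-3}\ln(5.7)/1.88<0.001$. This gives $L_i\ge2L-0.06$. After $t_i$, the function $z$ keeps increasing, so $P$ grows by at most $0.02$. The induction is complete.

*Step 4: We read off the bounds.* By (23), $L_i\ge0.94\cdot2^i+0.06$. With (20), this gives the bound on $a_i$.

At the time when $P_i=L_{i-1}$, the first inequality in (25) gives
$$
\ln\frac{1.14}{z_i}\ge465\,L_{i-1}^2\ge102\cdot4^i .
$$
The bound on $u_i$ now follows from (19). ∎

## IV. Example

We evaluate Theorem 3.7 for the parameters used in the simulations of [1]: masses of 1200 kg and 1800 kg, $M=13$, $\lambda=0.5$ and $k_1=k_2=3600$. We omit the resistance forces and take $\psi=1$, the limit of the funnel boundary used there. Then $G<1.2$, so Assumption 3.1 admits arbitrary lags between $0.25$ s and $0.8$ s.

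Let $V=30\ \mathrm{m/s}$ and $A=2\ \mathrm{m/s^2}$. Then $\underline m\,\underline\tau A^2=1200$ and $\zeta<1/7200$, so (17) and (18) hold. The leader's acceleration is essentially a step of height $2\ \mathrm{m/s^2}$, which needs to last less than a millisecond.

The third follower then reaches an acceleration above $15\ \mathrm{m/s^2}$, and the twentieth exceeds $10^6\ \mathrm{m/s^2}$. All distances remain in the corridor. No drive line can produce such values, so in this situation the safety guarantee rests on inputs that cannot be realized.

## V. Conclusion

With a constant funnel boundary and under Assumptions 3.1 and 3.2, the controller of Berger and Besselink remains safe in the third-order vehicle model. Its index-independent input bounds do not carry over. Over all admissible joining data and all leaders with $K_0\le K$, for large $K$, the worst acceleration of vehicle $i$ lies between $(cK)^{2^{i-1}}$ and $(CK)^{2^{i-1}}$.

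When all vehicles are present from the start, we have proved only an exponential lower bound on the accelerations. Whether the doubly exponential rate occurs in that case remains open. We have not treated time-varying funnel boundaries or aerodynamic drag, and our results do not decide whether the velocities stay bounded uniformly in the vehicle index.
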